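# Diffusing with a Mask: Fourier Compressed Sensing through Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoisers, including the score networks of diffusion models, are widely used as priors in compressed sensing. Efficient guarantees for them rely on Gaussian-like measurement matrices, special priors, or regularity of the denoiser. Instruments, however, take structured measurements, and training controls only a mean-square error. We close this gap up to logarithmic factors. Our main result is that restricted isometries with randomly signed columns, such as masked and subsampled Fourier transforms, can *simulate the forward process of a diffusion model in total variation*. Any denoiser with squared error $k\sigma^2$ at noise level $\sigma$ can therefore act as a projection in a descent method. This method recovers the signal from $\tilde O(k)$ Fourier measurements, in near-linear time apart from logarithmically many denoiser calls. For an arbitrary prior with an $L^2$-accurate score, it attains the covering-number guarantee of posterior sampling up to logarithms. We also prove that the masks cannot be removed.

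## 1 Introduction

Compressed sensing seeks a signal $x\in\mathbb R^d$ from far fewer than $d$ linear measurements. We consider measurements taken in blocks,

$$y_b=\Phi D_bx+\xi_b,\qquad b=1,\dots,B. \tag{1}$$

Here $\Phi\in\mathbb R^{m\times d}$ is a fixed matrix, such as a subsampled Fourier or Hadamard transform. Each *mask* $D_b$ is a diagonal matrix of uniform random signs, and $\xi_b\sim\mathcal N(0,\frac{\eta^2}{m}\mathrm{Id})$. All signs and noise vectors are independent. Random modulation of this kind is standard in spread-spectrum sensing and coded diffraction imaging (Puy et al., 2012; Candès et al., 2015).

Classical theory assumes that $x$ is sparse. We assume only that $x$ can be *denoised*: some map $\mathsf v_\sigma$ recovers it from $x+\sigma g$, with $g$ standard Gaussian, up to squared error $k\sigma^2$. Donoho et al. (2013) and Metzler et al. (2016) predicted that about $k$ Gaussian measurements then suffice, and the latter left the extension to Fourier samples open. We address this question:

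> *Does an arbitrary denoiser with error $k\sigma^2$ give efficient recovery from about $k$ structured measurements?*

We start from an idea of Kharitenko et al. (2025). For a data distribution $\mu$, they consider

$$p_\sigma=\mathcal N(0,\sigma^2\mathrm{Id})*\mu,\qquad \ell_\sigma(q)=\tfrac12\|q\|^2+\sigma^2\log p_\sigma(q). \tag{2}$$

They show that the gradient of the *link function* $\ell_\sigma$ approximates the projection onto the data manifold, and that its Hessian approximates the tangent projection. A pretrained denoiser can then replace the retraction in Riemannian gradient descent. Their guarantees concern stationary points and require the network to be uniformly accurate near the manifold.

We use the denoiser in the same way for the least-squares objective of (1), with global recovery as the goal. The difficulty is that a denoiser is known to work only on inputs distributed as $x+\sigma g$. A gradient step with Fourier measurements has a different law, and the denoiser may behave arbitrarily there. We therefore round the gradient at random, so that the entire $d$-dimensional input is close to $x+\sigma g$ in total variation.

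### 1.1 Our contributions

- **Back-projection as forward diffusion.** In Section 3 we turn $O(\log d)$ masked blocks into an approximate sample of $\mathcal N(x,\sigma^2\mathrm{Id})$ (Theorem 1). The only assumption on $\Phi$ is a restricted isometry property.
- **Recovery with any denoiser.** In Section 4 we give a linearly convergent method that uses $\tilde O(k)$ structured measurements (Theorem 2). The denoiser need not be continuous, coordinatewise or a gradient field. Section 5 applies this to arbitrary diffusion priors (Corollary 3).
- **Necessity of the masks.** In Section 6 we prove a lower bound in terms of the number of measurements and the randomness of the design (Theorem 4). In particular, subsampling frequencies without masks is not enough.

We lose polylogarithmic factors and make no claim about a sharp phase transition. Numerical constants are not optimized.

### 1.2 Related Work

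**Message passing.** State evolution is known for Lipschitz non-separable denoisers with Gaussian or rotationally invariant matrices (Berthier et al., 2020; Fletcher et al., 2018). Ranasinghe et al. (2026) treat discontinuous coordinatewise denoisers. Universality results for randomly signed structured matrices cover regular coordinatewise nonlinearities (Dudeja et al., 2023; Wang et al., 2024). These results give exact constants, but they are asymptotic and take the number of measurements proportional to $d$.

**Posterior sampling.** Jalal et al. (2021) show that, for every prior, posterior sampling succeeds once the number of Gaussian measurements exceeds a constant times a log-covering number. Rowbottom et al. (2026) give related guarantees for structured sensing. These guarantees assume access to posterior samples, which accurate scores do not provide efficiently in the worst case (Gupta et al., 2024).

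**Efficient recovery with structured matrices.** Three works are closest to ours. Liu et al. (2021) analyze plug-and-play iterations under Lipschitz conditions. Leong and Traonmilin (2025) treat denoisers that converge to a restricted-Lipschitz projection. Lee et al. (2026) obtain polynomial-time guarantees for subsampled orthonormal bases and inexact scores under a Bernoulli–Gaussian prior. To our knowledge, no earlier efficient guarantee for Fourier-type measurements allows an arbitrary denoiser, or an arbitrary prior with an $L^2$-accurate score.

**Random signs and reductions between models.** Random column signs turn a restricted isometry into a Johnson–Lindenstrauss map (Krahmer and Ward, 2011). A multiresolution version of the property gives Gaussian-like embeddings of arbitrary sets (Oymak et al., 2018). Those results compare norms, whereas Theorem 1 compares distributions. Our proof uses the permanent formula of Glynn (2010) and the permanent bound of Gurvits (2005). Its last step follows the rejection-kernel and signed-kernel reductions of Brennan et al. (2018) and Lou et al. (2024).

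## 2 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants, and $g$ is a standard Gaussian vector. For $a\in\mathbb R^d$ and $I\subseteq[d]$, we write $a_I=\prod_{i\in I}a_i$. Running times count real arithmetic operations and scalar random samples.

### 2.1 Restricted isometries

Let $\Phi_i$ be the $i$-th column of $\Phi$, and let $\Phi_T$ collect the columns in $T$. Put $M=\Phi^\top\Phi-\mathrm{Id}$, with principal submatrices $M_T$. We say that $\Phi$ has *order* $s\in\{2,\dots,d\}$ if

$$\|M_T\|\le\sqrt{|T|/s}\qquad\text{for all }|T|\le s. \tag{3}$$

This implies $\|\Phi_T\|^2\le2$ for $|T|\le s$. It also implies $m\ge s-1\ge s/2$.

Condition (3) holds for the usual ensembles. Sample $m'$ rows independently and uniformly from a unitary matrix with entries bounded by $K/\sqrt d$, and rescale by $\sqrt{d/m'}$. By Foucart and Rauhut (2013, Theorem 12.31), the isometry constant for $t$-sparse vectors is at most $\epsilon\in(0,1)$ with probability at least $1-d^{-\log^3d}$, provided that $m'\ge CK^2\epsilon^{-2}t\log^4d$.

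Apply this with $\epsilon=\frac12\sqrt{t/s}$ for every $t\le s$, and stack real and imaginary parts. Subsampled Fourier, Hadamard and cosine transforms then have order $s$ with high probability for

$$m=O(s\log^4d). \tag{4}$$

From now on, $\Phi$ is any fixed matrix satisfying (3).

### 2.2 Denoisers and the link function

A denoiser is a measurable, possibly randomized family of maps $\mathsf v_\sigma:\mathbb R^d\to\mathbb R^d$. It has *dimension $k$ at $x$ down to level $\sigma_*$* if

$$\mathbb P\big(\|\mathsf v_\sigma(x+\sigma g)-x\|^2\le k\sigma^2\big)\ge\tfrac34\qquad\text{for all }\sigma\ge\sigma_*. \tag{5}$$

By Markov's inequality, a mean-square error of $k\sigma^2/4$ suffices.

The name comes from (2). The map $\pi_\sigma=\nabla\ell_\sigma$ is the posterior mean, and $\sigma^2\nabla^2\ell_\sigma$ is the posterior covariance. The Bayes risk is therefore $\sigma^2\,\mathbb E\operatorname{tr}\nabla^2\ell_\sigma$. When the Hessian is a tangent projection, its trace is the dimension of the manifold.

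## 3 Back-projection as forward diffusion

Fix a radius $r>0$ and a tolerance $\delta\in(0,\frac12]$, and set

$$L=\lceil\log(ed/\delta)\rceil,\qquad \alpha=\frac{12r}{\sqrt s},\qquad\lambda=\frac{\delta}{50\sqrt L},\qquad\kappa=\frac1{16\sqrt L}. \tag{6}$$

Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the probabilists' Hermite polynomials. For $w\in\{\pm1\}^L$, define

$$Q_w(q)=\sum_{j=0}^L\frac{\kappa^j}{j!}\,w_1\cdots w_j\,\mathrm{He}_j(q). \tag{7}$$

The *diffused back-projection* processes $2L$ blocks in three steps.

1. **Flatten.** Soft-threshold $\frac1L\sum_{b\le L}D_b\Phi^\top y_b$ at level $\alpha/2$. Call the result $\bar x$.
2. **Round.** For $b=L+1,\dots,2L$, draw a fresh $g_b$ and compute
$$u^b=\lambda D_b\Phi^\top\Big(\frac{y_b-\Phi D_b\bar x}{\alpha}+\sqrt8\,g_b\Big).$$
Draw independent signs $\omega_i^b$ with means $u_i^b$, clipped to $[-1,1]$.
3. **Gaussianize.** For each $i$, put $w=(\omega_i^{L+1},\dots,\omega_i^{2L})$. Draw $q_i$ from the density proportional to $\varphi Q_w$ on $[-4\sqrt L,4\sqrt L]$. Return $Z=\bar x+\frac{\alpha}{\kappa\lambda}q$.

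**Theorem 1 (Main).** *Let $\Phi$ have order $s\ge30L$. For every $x$ with $\|x\|\le r$ and every $\eta\le r$,*

$$\mathrm{TV}\big(\mathrm{Law}(Z),\,\mathcal N(x,\sigma_0^2\mathrm{Id})\big)\le\delta,\qquad\text{where }\ \sigma_0=\frac{9600\,L\,r}{\delta\sqrt s}.$$

*The law is taken over the masks, the noise and the internal randomness. The procedure uses $O(L)$ products with $\Phi$ or $\Phi^\top$, and $O(L(d+m))$ further operations in expectation.*

The proof is in Appendix A. The fluctuations of $u^b$ around the rescaled signal are dependent, because all coordinates are built from the same $m$ numbers. Their mixed moments, however, are exactly proportional to permanents of submatrices of $M$. Condition (3) makes these permanents small enough that the rounded signs are almost independent.

**Remark 1.** Any noise level above $\sigma_0$ is reached by adding Gaussian noise. Every estimator or test for the Gaussian sequence model at such a level therefore transfers to (1), with its failure probability increased by at most $\delta$.

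## 4 Denoising masked gradient descent

At a point $x_j$, the residuals $y_b-\Phi D_bx_j$ are measurements of $x-x_j$. Their back-projections are the negative least-squares gradients. We replace the gradient step by a diffused back-projection and retract with the denoiser.

Suppose $\|x\|\le R$. Fix $\delta=1/12$, and put $x_0=0$, $r_j=2^{-j}R$ and $\sigma_j=r_j/(6\sqrt k)$. Iteration $j$ of *denoising masked gradient descent* (DMGD) applies Theorem 1, with radius $r_j$, to the residuals of $N$ unused groups of $2L$ blocks. It raises the noise level of the outputs $Z_1,\dots,Z_N$ to $\sigma_j$ and computes

$$x_{j,n}=\mathsf v_{\sigma_j}(x_j+Z_n),\qquad n=1,\dots,N. \tag{8}$$

The next iterate $x_{j+1}$ is the first candidate that lies within $r_j/3$ of more than half of the candidates. If there is none, then $x_{j+1}=x_j$. This selection rule is due to Nemirovski and Yudin (1983).

**Theorem 2.** *Let $\|x\|\le R$, and let $\mathsf v$ satisfy (5) with $k\ge1$. Let $\Phi$ have order $s\ge Ck\log^2(ed)$. Take $\beta\in(0,\frac12]$ and $\rho\in(0,R)$ with $\rho\ge\max\{\eta,6\sqrt k\,\sigma_*\}$, and set*

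$$J=\lceil\log_2(R/\rho)\rceil,\qquad N=\lceil18\log(J/\beta)\rceil .$$

*Then, with probability at least $1-\beta$,*

$$\|x_j-x\|\le2^{-j}R\quad\text{for all }j\le J,\qquad\text{and in particular}\quad\|x_J-x\|\le\rho.$$

*The method uses $NJ$ denoiser calls and $B=O(NJ\log d)$ blocks.*

The proof is in Appendix B.

**Remark 2.** For Fourier measurements, (4) gives $O(kNJ\log^7d)$ measurements in total. With the fast Fourier transform, the work outside the denoiser is $d$ times logarithmic factors. All measurements are taken in advance, and the design depends on the denoiser only through $k$ and the target accuracy.

## 5 Recovery with a learned score

Let $\mu$ be supported in the ball of radius $R$. Following Jalal et al. (2021), let $\mathrm{Cov}_{\rho,\beta}(\mu)$ be the least number of balls of radius $\rho$ that cover mass $1-\beta$. Put

$$H=\log\frac{e\,\mathrm{Cov}_{\rho,\beta}(\mu)}{\beta},\qquad\sigma_*=\frac{\rho}{\sqrt H}.$$

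A score network defines a denoiser $\mathsf v_\sigma\approx\pi_\sigma$ by Tweedie's formula. Its likelihood-weighted score matching error is

$$\mathcal E=\int_{\sigma_*}^R\mathbb E_{q\sim p_\sigma}\|\mathsf v_\sigma(q)-\pi_\sigma(q)\|^2\,\frac{2\,d\sigma}{\sigma^3}.$$

**Corollary 3.** *Suppose that $\eta\le\rho<R/47$ and $\mathcal E\le\beta H$. Let $\Phi$ have order $s\ge CH\log^2(ed)$. For $x\sim\mu$, DMGD with a randomized version of $\mathsf v$ returns $\hat x$ satisfying*

$$\mathbb P(\|\hat x-x\|\le47\rho)\ge1-4\beta .$$

*The numbers of blocks and network evaluations are bounded as in Theorem 2.*

The proof is in Appendix C and rests on a differential identity for the link function.

Thus $\tilde O(H)$ masked Fourier measurements suffice for every prior. When $\eta=\rho$, this matches the instance-wise lower bound of Jalal et al. (2021), up to logarithmic factors and constant changes in $\rho$ and $\beta$. For a fixed compact data manifold, $H$ grows like its dimension times $\log(1/\rho)$. The score error may be as large as $\beta H$, so it need not tend to zero.

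## 6 The masks cannot be removed

Each mask contains $d$ random bits, whereas choosing $m$ frequencies takes only about $m\log d$. The next result shows that the extra randomness is needed.

**Theorem 4.** *Let $C\le k\le d$, and let $\mathcal A$ be a possibly infinite family of $n\times d$ matrices with*

$$n\,\min\{n+\log|\mathcal A|,\ d\}\le c\,kd .$$

*Consider any algorithm that draws $A\in\mathcal A$ independently of the signal, observes $(A,Ax)$, and makes at most $e^{ck}$ denoiser calls. There are a unit vector $x$ and a denoiser satisfying (5) for every $\sigma>0$ such that the output obeys $\mathbb P(\|\hat x-x\|\le\frac12)\le\frac14$.*

The proof is in Appendix D. The theorem has three consequences.

- Every design needs $n\gtrsim k$ measurements.
- Unmasked Fourier subsampling needs $n\gtrsim\sqrt{kd/\log d}$.
- A design with $n=k\,\mathrm{polylog}(d)$ rows needs $d/\mathrm{polylog}(d)-n$ random bits.

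For $k\le d^{0.99}$ and polynomially bounded $R/\rho$ and $1/\beta$, Theorem 2 is therefore optimal up to logarithms in both measurements and randomness. The bound concerns black-box denoisers and does not exclude better results under additional regularity.

## 7 Conclusion and Future Work

Masked restricted isometries can reproduce the input distribution on which a denoiser is trained. This lets an arbitrary denoiser serve as a projection for Fourier compressed sensing, with near-optimal measurement complexity and near-linear decoding time. It remains open whether a bounded number of masks suffices, and whether the sharp constants predicted by state evolution can be attained for arbitrary denoisers with structured matrices.

## A Proof of Theorem 1

We use the parameters (6). They satisfy $L\ge3$, $de^{-L}\le\delta/e$ and $\lambda^2\le10^{-4}$.

Sections A.1–A.3 analyze the rounding step in the following normalized setting. The vector $z$ is fixed, with $\|z\|_\infty\le1$ and $\|z\|^2\le s$. The vector $\varepsilon\in\{\pm1\}^d$ is uniform, and $\xi\sim\mathcal N(0,\nu^2\mathrm{Id})$ is independent of it, with $8\le\nu^2\le10$. Put

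$$W=\Phi\operatorname{diag}(z),\qquad y=W\varepsilon+\xi,\qquad u_i=\lambda\varepsilon_i\langle\Phi_i,y\rangle,\qquad\theta=\lambda z,\qquad h=u-\theta .$$

Given $u$, the signs $\omega_i$ are independent, with means $\bar u_i$ obtained by clipping $u_i$ to $[-1,1]$.

The weights $z_i^2$ lie in $[0,1]$ and sum to at most $s$. Hence, for every $v$,

$$\sum_iz_i^2\langle\Phi_i,v\rangle^2\le\max_{|T|\le s}\|\Phi_T^\top v\|^2\le2\|v\|^2 .$$

It follows that

$$\|W\|^2\le2,\qquad\|W\|_F^2\le2s,\qquad\mathbb E\,e^{\langle v,y\rangle}\le e^{6\|v\|^2}. \tag{9}$$

### A.1 Mixed moments are permanents

**Lemma 5.** *For every $T\subseteq[d]$, we have $\mathbb Eh_T=\theta_T\operatorname{per}(M_T)$. If $1\le|T|=t\le s$, then $|\operatorname{per}(M_T)|\le(t/s)^{t/2}$.*

*Proof.* By definition,

$$h_T=\varepsilon_T\prod_{i\in T}\Big(\lambda\langle\Phi_i,\xi\rangle+\sum_jM_{ij}\theta_j\varepsilon_j\Big).$$

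Expand the product. Each monomial contains at most $|T|$ signs. After multiplication by $\varepsilon_T$, its expectation over $\varepsilon$ vanishes unless every index of $T$ occurs an odd number of times. The surviving terms are thus indexed by the bijections $T\to T$, which proves the identity.

The same expansion gives Glynn's formula $\operatorname{per}(M_T)=\mathbb E\prod_{i\in T}a_i(M_Ta)_i$, with $a$ uniform on $\{\pm1\}^T$. By the AM–GM inequality, the absolute value of this product is at most $(\|M_Ta\|^2/t)^{t/2}\le\|M_T\|^t$. Now apply (3). ∎

### A.2 Two truncation estimates

Lemma 5 concerns $u$, while the algorithm uses $\bar u$. To control the difference, define

$$S=\{i:|u_i|>\tfrac12\},\qquad X_i=4u_i^2\,\mathbf 1\{i\in S\},\qquad\mathcal G=\{|S|\le s\},\qquad\tau=e^{-10L}.$$

Since $|u_i|=\lambda|\langle\Phi_i,y\rangle|$, the first three objects are determined by $y$. Moreover, $X_i\ge1$ for $i\in S$, so every $I$ satisfies

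$$u_I^2\le4^{-|I|}X_{I\cap S}\le4^{-|I|}X_S. \tag{10}$$

**Lemma 6.** *For $1\le t\le s$, we have $\sum_{|T|=t}\mathbb EX_T\le\tau^t$. Consequently,*

$$\mathbb P(S\ne\emptyset)\le\tau,\qquad\mathbb E[X_S;\,1\le|S|\le s]\le2\tau,\qquad\mathbb E\Big[\max_{|I|\le s}u_I^2;\,\mathcal G^c\Big]\le\tau^s .$$

*Proof.* Let $\gamma=1/(96\lambda^2)\ge2$. Since $a^2\le e^{\gamma(a-1)}$ for $a\ge1$, we have $X_i\le e^{\gamma(2|u_i|-1)}$. For $|T|=t\le s$ and $a\in\{\pm1\}^T$, we also have $\|\Phi_Ta\|^2\le2t$. Thus (9) gives

$$\mathbb EX_T\le e^{-\gamma t}\sum_{a\in\{\pm1\}^T}\mathbb E\,e^{2\gamma\lambda\langle\Phi_Ta,\,y\rangle}\le\big(2e^{-\gamma+48\gamma^2\lambda^2}\big)^t=\big(2e^{-1/(192\lambda^2)}\big)^t .$$

There are at most $d^t$ such sets. The first claim follows from $2d\le e^L$ and $1/(192\lambda^2)\ge52L$.

The first two consequences follow by taking $t=1$ and by summing over $t$. On $\mathcal G^c$, every set $I\cap S$ with $|I|\le s$ extends to an $s$-element subset of $S$. By (10), this gives $u_I^2\le\sum_{|T|=s}X_T$, which proves the third. ∎

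The next lemma allows us to sum over exponentially many sets $I$ at a cost that depends on $s$ and not on $d$. It is the reason for adding noise in the rounding step.

**Lemma 7.** *For every event $\mathcal F$ determined by $y$ and every family $\mathcal I$ of subsets of $[d]$,*

$$\sum_{I\in\mathcal I}\big(\mathbb E[u_I;\mathcal F]\big)^2\le2^s\;\mathbb E\Big[\max_{I\in\mathcal I}u_I^2;\,\mathcal F\Big].$$

*Proof.* The variable $u_I$ equals $\varepsilon_I$ times a function of $y$. Conditioning on $y$ and applying Cauchy–Schwarz gives

$$\big(\mathbb E[u_I;\mathcal F]\big)^2\le\mathbb E[u_I^2;\mathcal F]\cdot\mathbb E\big[(\mathbb E[\varepsilon_I\mid y])^2\big].$$

It therefore suffices to show that $\Gamma:=\mathbb E\sum_{I\subseteq[d]}(\mathbb E[\varepsilon_I\mid y])^2\le2^s$.

Let $f(y\mid\varepsilon)$ and $f(y)$ be the conditional and marginal densities of $y$, and let $f_0$ be the density of $\xi$. Parseval's identity on the cube gives

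$$\Gamma=\mathbb E_\varepsilon\int\frac{f(y\mid\varepsilon)^2}{f(y)}\,dy .$$

Jensen's inequality gives $f\ge f_0\,e^{-\|W\|_F^2/(2\nu^2)}$. A Gaussian integral gives $\int f(y\mid\varepsilon)^2/f_0(y)\,dy=e^{\|W\varepsilon\|^2/\nu^2}$. Finally,

$$\mathbb E_\varepsilon e^{\|W\varepsilon\|^2/\nu^2}=\mathbb E_{g,\varepsilon}e^{\sqrt2\langle g,W\varepsilon\rangle/\nu}\le\mathbb E_ge^{\|W^\top g\|^2/\nu^2}=\det\Big(\mathrm{Id}-\frac{2WW^\top}{\nu^2}\Big)^{-1/2}\le e^{2\|W\|_F^2/\nu^2}.$$

The last step uses $2\|W\|^2/\nu^2\le\frac12$ and $(1-a)^{-1/2}\le e^a$ on $[0,\frac12]$. By (9), we conclude that $\Gamma\le e^{5s/8}\le2^s$. ∎

### A.3 The rounded signs are almost independent

Let $P_\theta$ be the law of independent signs with means $\theta_1,\dots,\theta_d$.

**Proposition 8.** *If $s\ge30L$, the joint law of $L$ independent copies of $\omega$ is within total variation $\delta/4$ of $P_\theta^{\otimes L}$.*

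*Proof.* Densities, norms and Fourier coefficients refer to the uniform measure on $\{\pm1\}^d$. For $a\in\mathbb R^d$, let

$$K_a(\omega)=\prod_i(1+a_i\omega_i)=\sum_Ia_I\omega_I,\qquad\text{so that}\quad\|K_a\|_1=\prod_i\max\{1,|a_i|\}.$$

The density of $P_\theta$ is $K_\theta$, and that of $\omega$ is $\Psi=\mathbb EK_{\bar u}$. We compare them through two signed functions,

$$\Psi_{\mathcal G}=\mathbb E[K_u;\mathcal G],\qquad F(\omega)=\sum_{|T|\le s}(\mathbb Eh_T)\,\omega_T\prod_{i\notin T}(1+\theta_i\omega_i).$$

We will use twice that, for $t\ge1$,

$$\sum_{|I|=t}\theta_I^2\le\frac{\|\theta\|^{2t}}{t!}\le\Big(\frac{e\lambda^2s}{t}\Big)^t. \tag{11}$$

*Step 1: from $\Psi$ to $\Psi_{\mathcal G}$.* If $S$ is empty, then $u=\bar u$. In all cases, $\|K_{\bar u}\|_1=1$ and $\|K_u\|_1\le X_S$. Lemma 6 gives $\|\Psi-\Psi_{\mathcal G}\|_1\le3\tau$.

*Step 2: from $\Psi_{\mathcal G}$ to $F$.* The Fourier coefficients are

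$$\widehat\Psi_{\mathcal G}(I)=\mathbb E[u_I;\mathcal G],\qquad\widehat F(I)=\sum_{T\subseteq I,\ |T|\le s}(\mathbb Eh_T)\,\theta_{I\setminus T}.$$

For $|I|\le s$, we have $\widehat F(I)=\mathbb Eu_I$. Lemmas 6 and 7 then yield

$$\sum_{|I|\le s}\big(\widehat F(I)-\widehat\Psi_{\mathcal G}(I)\big)^2=\sum_{|I|\le s}\big(\mathbb E[u_I;\mathcal G^c]\big)^2\le(2\tau)^s\le2^{-s}.$$

For the higher coefficients, Lemma 7, (10) and $\mathbb E[X_S;\mathcal G]\le1+2\tau$ give

$$\sum_{|I|>s}\widehat\Psi_{\mathcal G}(I)^2\le2^s\,4^{-s-1}(1+2\tau)\le2^{-s}.$$

Lemma 5 implies $|\widehat F(I)|\le2^{|I|}|\theta_I|$. By (11),

$$\sum_{|I|>s}\widehat F(I)^2\le\sum_{t>s}(4e\lambda^2)^t\le2^{-s}.$$

Hence $\|\Psi_{\mathcal G}-F\|_1\le\|\Psi_{\mathcal G}-F\|_2\le3\cdot2^{-s/2}\le3\tau$, where we used $s\ge30L$.

*Step 3: from $F$ to $K_\theta$.* Put $\psi_i=\omega_i/(1+\theta_i\omega_i)$. Under $P_\theta$, these variables are independent and centered, with variances $(1-\theta_i^2)^{-1}\le3/e$. Moreover,

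$$F/K_\theta=\sum_{|T|\le s}(\mathbb Eh_T)\,\psi_T .$$

This ratio has mean one under $P_\theta$. Orthogonality, Lemma 5 and (11) give

$$\mathbb E_{P_\theta}(F/K_\theta)^2\le1+\sum_{t=1}^s\Big(\frac3e\Big)^t\Big(\frac ts\Big)^t\Big(\frac{e\lambda^2s}{t}\Big)^t\le1+6\lambda^2 .$$

*Step 4: products.* Steps 1 and 2 show that $\|F-\Psi\|_1\le6\tau$. Expanding $F=\Psi+(F-\Psi)$ in each factor gives

$$\|F^{\otimes L}-\Psi^{\otimes L}\|_1\le(1+6\tau)^L-1\le12L\tau\le\delta/10 .$$

Step 3 and Cauchy–Schwarz under $P_\theta^{\otimes L}$ give

$$\|F^{\otimes L}-K_\theta^{\otimes L}\|_1^2\le(1+6\lambda^2)^L-1\le e^{6\delta^2/2500}-1\le\delta^2/100 .$$

The triangle inequality completes the proof. ∎

### A.4 From signs to a Gaussian

**Lemma 9.** *The Gaussianization step is well defined and takes $O(L)$ expected operations per coordinate. If $w_1,\dots,w_L$ are independent signs with mean $\vartheta\in[-1,1]$, its output is within total variation $e^{-2L}$ of $\mathcal N(\kappa\vartheta,1)$.*

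*Proof.* Recall that $\sum_jt^j\mathrm{He}_j(q)/j!=e^{tq-t^2/2}$ and $\int\mathrm{He}_i\mathrm{He}_j\,\varphi=j!\,\mathbf 1\{i=j\}$. Comparing power series coefficients gives

$$|Q_w(q)-1|\le e^{\kappa|q|+\kappa^2/2}-1\le\tfrac12\qquad\text{for }|q|\le4\sqrt L .$$

The density is therefore positive. Rejection sampling from $\varphi$, with acceptance probability $Q_w/2$ on this interval and zero outside, takes $O(1)$ trials on average. Each trial costs $O(L)$ operations.

Orthogonality gives $\int\varphi Q_w=1$ and $\int\varphi Q_w^2\le e^{\kappa^2}\le2$. By Cauchy–Schwarz,

$$\int_{|q|>4\sqrt L}\varphi\,|Q_w|\le2e^{-4L}.$$

Truncating and renormalizing thus changes $\varphi Q_w$ by at most $4e^{-4L}$ in $L^1$.

Finally, $\mathbb E_wQ_w=\sum_{j\le L}(\kappa\vartheta)^j\mathrm{He}_j/j!$. Its distance in $L^2(\varphi)$ from $e^{\kappa\vartheta q-\kappa^2\vartheta^2/2}$ is at most $\kappa^L\le e^{-2L}$. The total $L^1$ error is at most $4e^{-4L}+e^{-2L}\le2e^{-2L}$. ∎

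### A.5 Completing the proof

Consider one of the first $L$ blocks, with mask signs $\varepsilon$. Then

$$(D_b\Phi^\top y_b)_i-x_i=M_{ii}x_i+\varepsilon_i\Big(\sum_{j\ne i}M_{ij}\varepsilon_jx_j+\langle\Phi_i,\xi_b\rangle\Big).$$

By (3), $|M_{ii}|\le s^{-1/2}$ and $M_{ij}^2\le2/s$. The first term is thus at most $r/\sqrt s$ in absolute value. The second is centered and sub-Gaussian, with variance proxy at most $2r^2/s+2\eta^2/m\le6r^2/s$. Its average over $L$ blocks exceeds $5r/\sqrt s$ in absolute value with probability at most $2e^{-2L}$.

Outside an event of probability $2de^{-2L}\le\delta/4$, the averaged back-projection is therefore within $\alpha/2$ of $x$ in every coordinate. Soft-thresholding then gives

$$|x_i-\bar x_i|\le\min\{|x_i|,\alpha\}\qquad\text{for all }i.$$

Condition on such an outcome of the first $L$ blocks, and put $z=(x-\bar x)/\alpha$. Then $\|z\|_\infty\le1$ and $\|z\|^2\le s$. The remaining blocks are independent copies of the normalized setting, with $\nu^2=8+\eta^2/(m\alpha^2)\in[8,10]$.

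By Proposition 8, Lemma 9 and data processing, the conditional law of $q$ is within $\delta/4+de^{-2L}\le\delta/2$ of $\mathcal N(\kappa\lambda z,\mathrm{Id})$. The conditional law of $Z$ is then within $\delta/2$ of $\mathcal N(x,\sigma_0^2\mathrm{Id})$, where $\sigma_0=\alpha/(\kappa\lambda)$. This target does not depend on $\bar x$, so averaging over the first $L$ blocks proves the bound. The operation count follows from Lemma 9. ∎

## B Proof of Theorem 2

For $C$ large enough, the assumption on $s$ ensures that $s\ge30L$. It also ensures that Theorem 1, with radius $r_j$ and $\delta=1/12$, has $\sigma_0\le\sigma_j$. For $j<J$ we have $r_j>\rho$, and hence $r_j\ge\eta$ and $\sigma_j\ge\sigma_*$.

Condition on the history before iteration $j$, and suppose that $\|x_j-x\|\le r_j$. The unused blocks are independent of this history. By Theorem 1, the inputs $x_j+Z_n$ are independent, and each is within total variation $1/12$ of $x+\sigma_jg$. By (5), each candidate lies within $\sqrt k\,\sigma_j=r_j/6$ of $x$ with probability at least $2/3$. Call such a candidate good.

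By Hoeffding's inequality, more than half of the candidates are good, except with probability $e^{-N/18}\le\beta/J$. In that case every good candidate passes the selection rule. Conversely, every candidate that passes is within $r_j/3$ of a good one. Hence

$$\|x_{j+1}-x\|\le r_j/3+r_j/6=r_{j+1}.$$

Induction and a union bound over $j<J$ finish the proof. ∎

## C Proof of Corollary 3

The following bound is a form of the mismatched estimation identity of Verdú (2010). We derive it from the link function. Write $\mathcal B(x,\rho)$ for the closed ball.

**Lemma 10.** *For compactly supported $\mu$, every $x$, and all $t_*,\rho>0$,*

$$\int_0^{t_*}\mathbb E\big\|\pi_{1/\sqrt t}(x+g/\sqrt t)-x\big\|^2dt\le2\log\frac1{\mu(\mathcal B(x,\rho))}+t_*\rho^2 .$$

*Proof.* Translate so that $x=0$, and set

$$\Lambda_t(w)=\log\int e^{\langle w,a\rangle-t\|a\|^2/2}\,\mu(da).$$

Up to a constant in $w$, this equals $t\,\ell_{1/\sqrt t}(w/t)$. Its gradient is the posterior mean $\pi_{1/\sqrt t}(w/t)$, and its Hessian is the posterior covariance. Also, $-2\partial_t\Lambda_t$ is the posterior expectation of $\|a\|^2$. Therefore

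$$\partial_t\Lambda_t+\tfrac12\Delta\Lambda_t=-\tfrac12\|\nabla\Lambda_t\|^2 .$$

All these derivatives are bounded, so Gaussian integration by parts gives

$$\frac{d}{dt}\,\mathbb E\Lambda_t(\sqrt t\,g)=-\tfrac12\,\mathbb E\|\pi_{1/\sqrt t}(g/\sqrt t)\|^2 .$$

Since $\Lambda_0(0)=0$, the integral in the lemma equals $-2\,\mathbb E\Lambda_{t_*}(\sqrt{t_*}\,g)$. Restricting $\mu$ to $\mathcal B(0,\rho)$ and applying Jensen's inequality yields

$$\mathbb E\Lambda_{t_*}(\sqrt{t_*}\,g)\ge\log\mu(\mathcal B(0,\rho))-t_*\rho^2/2 .\qquad∎$$

*Proof of Corollary 3.* Put $t_*=\sigma_*^{-2}=H/\rho^2$, and redefine $\mathsf v_\sigma=0$ for $\sigma>R$.

In an optimal cover, the balls of mass below $e^{-H}$ have total mass at most $\beta$. Thus $\mu(\mathcal B(x,2\rho))\ge e^{-H}$ with probability at least $1-2\beta$. Next, the quantity

$$\mathcal E(x)=\int_{R^{-2}}^{t_*}\mathbb E_g\big\|(\mathsf v_{1/\sqrt t}-\pi_{1/\sqrt t})(x+g/\sqrt t)\big\|^2dt$$

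has mean $\mathcal E\le\beta H$. It is therefore at most $H$ with probability at least $1-\beta$.

Fix $x$ with both properties. Lemma 10, with radius $2\rho$, bounds the integrated error of $\pi$ by $6H$. The range $t<R^{-2}$ contributes at most $1$ to the integrated error of $\mathsf v$. Hence

$$\int_0^{t_*}\mathbb E\big\|\mathsf v_{1/\sqrt t}(x+g/\sqrt t)-x\big\|^2dt\le1+12H+2H\le15H .$$

For $\sigma\ge\sigma_*$, draw $t$ uniformly from $(0,\sigma^{-2})$ and an independent Gaussian $g'$, and set

$$\tilde{\mathsf v}_\sigma(q)=\mathsf v_{1/\sqrt t}\big(q+\sqrt{1/t-\sigma^2}\,g'\big).$$

This uses at most one network evaluation, and $\mathbb E\|\tilde{\mathsf v}_\sigma(x+\sigma g)-x\|^2\le15H\sigma^2$. So (5) holds with $k=60H$. Since $6\sqrt k\,\sigma_*=6\sqrt{60}\,\rho\le47\rho$, Theorem 2 applies with accuracy $47\rho$. The failure probabilities sum to at most $4\beta$. ∎

## D Proof of Theorem 4

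Let $\Pi_A$ be the projection onto the row space of $A$, and put $w=\min\{n+\log|\mathcal A|,d\}$. Consider the set

$$\mathcal Q=\Big\{g:\ \|g\|\le C_1\sqrt d,\ \ \sup_{A\in\mathcal A}\|\Pi_Ag\|\le C_1\sqrt w\Big\}.$$

For a suitable absolute constant $C_1\ge1$, it has Gaussian measure at least $0.9$. If $w<d$, this follows from Gaussian concentration and a union bound over $\mathcal A$. If $w=d$, the second condition follows from the first.

**The denoiser.** For a unit vector $x$, let $\mathsf v_\sigma(q)=x$ if

$$\sigma\le k^{-1/2},\qquad(q-x)/\sigma\in\mathcal Q,\qquad\langle q,x\rangle\ge\tfrac12 ,$$

and let $\mathsf v_\sigma(q)=0$ otherwise. For $\sigma>k^{-1/2}$, the squared error is $1\le k\sigma^2$. For smaller $\sigma$, the input $x+\sigma g$ passes all three tests with probability at least $0.8$, provided that $k\ge C$. Thus (5) holds at every level.

**The algorithm rarely receives a nonzero answer.** Draw $x$ uniformly from the unit sphere, and fix the randomness of the algorithm, including $A$. Run the algorithm with every call answered by $0$. Its queries and its output $\hat x$ are then functions of $a=\Pi_Ax$.

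The hypothesis implies $n\le\sqrt c\,d$. By Markov's inequality, with probability at least $0.9$,

$$\|a\|^2\le10n/d\le10\sqrt c .$$

Condition on such an $a$. For $c$ small, $x-a$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d/2$. The spherical cap bound gives, for each fixed unit vector $v$ and $t>0$,

$$\mathbb P\big(\langle v,x-a\rangle\ge t\mid a\big)\le e^{-dt^2/4}. \tag{12}$$

Suppose that a query $(q,\sigma)$ of this run passes the three tests. Then $\|q\|\le2C_1\sqrt{d/k}$ and, for $c$ small,

$$\langle q,a\rangle\le\|a\|^2+C_1\sqrt{w/k}\,\|a\|\le10\sqrt c+C_1\sqrt{10c}\le\tfrac14 .$$

It follows that $\langle q/\|q\|,x-a\rangle\ge\sqrt{k/d}/(8C_1)$. By (12), this has probability at most $e^{-k/(256C_1^2)}$. For $c$ small and $C$ large, a union bound over $e^{ck}$ queries gives at most $0.05$. If no query passes, the real run coincides with the run answered by zeros.

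**The output is far from $x$.** If $\|\hat x-x\|\le\frac12$, then $\langle\hat x/\|\hat x\|,x\rangle\ge\sqrt3/2$. Since $\|a\|\le\frac13$ for $c$ small, this forces $\langle\hat x/\|\hat x\|,x-a\rangle\ge\frac12$. By (12), that event has probability at most $e^{-d/16}\le0.05$.

The success probability, averaged over $x$, is therefore at most $0.2$. Hence some fixed $x$ satisfies the claim. ∎
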